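\documentclass[ejsv2,preprint]{imsart}

\RequirePackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Nodal Lines and Sign Recovery in Spatial Permanental Process Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Sign Recovery in Permanental Processes}

\begin{abstract}
The intensity of a permanental process is proportional to the square of a Gaussian field $f=X\beta+g$, so the likelihood does not change when the sign of $f$ is reversed on a nodal domain. We show that in dimension $d\ge2$ the zero set of $f$ almost surely determines all of these signs up to one global flip. This requires only H\"older continuous paths and covariates and a condition on the kernel that every Mat\'ern and squared exponential kernel satisfies. The same conclusion holds for the Brownian sheet. Under these assumptions the fixed effects are as identifiable, up to one sign, as if $f$ itself were observed. For a Mat\'ern field of any smoothness $\nu$ on a cube, with covariates at least as smooth, we give a polynomial-time estimator that recovers $\pm f$ from a pattern of order $c$ points. Its uniform error outside a vanishing boundary strip is at most $c^{-\nu/(2\nu+d)+\zeta}$ with probability tending to one, for any prescribed $\zeta>0$, and the exponent $\nu/(2\nu+d)$ is optimal. On the line, sign recovery fails for $\nu\le1/2$.
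\end{abstract}

\begin{keyword}
\kwd{Point processes}
\kwd{Gaussian fields}
\kwd{Nodal domains}
\kwd{Phase retrieval}
\end{keyword}
\end{frontmatter}

\section{Introduction}

Records of where trees grow, where fires start or where fish are caught are point patterns in a region of space, and a usual aim is to relate their density to covariates such as elevation or temperature. A Cox process treats such a pattern as a Poisson process with a random intensity. In a permanental process this intensity is built from squared Gaussian fields \cite{mm}. The case of a single square is popular because it leads to fast variational, kernel and Laplace methods \cite{lloyd,flaxman,walder}. LeDuc \cite{leduc} added fixed effects to it, taking
\begin{equation}\label{eq:model}
\lambda(s)=\frac c2f(s)^2,\qquad f(s)=X(s)\beta+g(s),\qquad g\sim\mathcal{GP}(0,k).
\end{equation}
That paper shows that the representer theorem survives a diffuse prior on $\beta$, and that the coefficients can be read off from the fitted $f$.

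The data, however, depend only on $|f|$. A \emph{nodal domain} is a connected component of $\{f\neq0\}$, and reversing the sign of $f$ on any collection of nodal domains leaves $\lambda$ unchanged. This is the source of the nodal line problem described by John and Hensman \cite{jh}, in which the posterior has many modes with different zero crossings. The existing remedies steer the fit away from sign changes, by an offset \cite{jh} or by a positivity constraint \cite{mk,cj}. Choi and Jeong \cite{cj} justify the constraint asymptotically for a fixed finite basis and a strictly positive target. But a field drawn from Eq.~\eqref{eq:model} can change sign, and the sign matters for interpretation. The sensitivity of the intensity to the $j$th covariate is $c\beta_jf(s)$, so the direction of the effect reverses when $f$ changes sign. We therefore ask whether the data can identify the sign pattern at all.

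We show that they can when the domain has dimension $d\ge2$. Suppose that $g$ and the covariates are H\"older continuous, and that the Reproducing Kernel Hilbert Space (RKHS) $\HK$ of $k$ contains the polynomials up to a positive factor. Then the zero set of $f$ almost surely determines its sign up to one global flip (Theorem \ref{thm:tame}). When $\HK$ contains a Sobolev space, the signs can be recovered from a finite point pattern in polynomial time, except near the zero set and the boundary. For Mat\'ern fields with covariates at least as smooth, the resulting estimator of $\pm f$ comes arbitrarily close to the best exponent that would be possible if the sign at every event were revealed (Theorem \ref{thm:rate}). These are statements about fields drawn from the model. No such statement can hold for all functions, as the sum of two disjoint bumps shows.

For smooth fields the identification is classical, since the zero set is a regular hypersurface across which the sign changes; see, for example, \cite{ns}. The difficulty lies with rough fields and rough covariates, for which the zero set can be fractal and a segment can cross infinitely many nodal domains. The familiar rough examples point the other way. The excursions of Brownian motion have independent signs, and so do those of the planar Gaussian free field \cite{als}. The closest earlier work we know is that of Dalang and Mountford \cite{dm}. They proved that the zero set and one sign determine all the signs of additive Brownian motion. For the Brownian sheet they obtained this conclusion given all but finitely many of the signs, and an appendix by Walsh recovers the sheet from its absolute value and one sign. Our argument needs no Markov or additive structure, and it shows that the zero set and one sign suffice for the sheet as well.

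The proof is itself an argument about fixed effects. We show that adding almost any polynomial trend of high enough degree to a H\"older function leaves only finitely many nodal domains of diameter above any given size. When $d\ge2$, only large domains can separate two given balls, and we show that the separating domains alternate in sign.

\section{The Zero Set and the Sign Pattern}

In this section we prove that the zero set determines the signs. We first list the assumptions, then describe a class of functions for which the conclusion holds, and finally show that $f$ almost surely belongs to this class.

\subsection{Assumptions}

Let $\Omega=[0,1]^d$, where $d\ge2$ except in Proposition \ref{prop:line}. The covariates $x_1,\dots,x_p$ are deterministic, and $g$ is a centered Gaussian field with continuous paths. Given $f$, we observe a Poisson process $N$ on $\Omega$ with the intensity in Eq.~\eqref{eq:model}. The constant $c$ is a known exposure, which will tend to infinity. Probabilities refer to the joint law of $g$ and $N$ for an arbitrary fixed $\beta$, and $B(s,r)$ is a closed ball.

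We write $C^\alpha$ for the functions whose derivatives of order $\lceil\alpha\rceil-1$ are H\"older with exponent $\alpha-\lceil\alpha\rceil+1$. In particular, $C^2$ means that the gradient is Lipschitz. On a convex set of diameter $\rho$, such a function is within $C\|f\|_{C^\alpha}\rho^\alpha$ of a polynomial of degree less than $\alpha$. We use the following conditions, in which $\alpha,\nu>0$.
\begin{itemize}
\item[(H$_\alpha$)] The covariates and, almost surely, $g$ belong to $C^\alpha$.
\item[(P)] There is a strictly positive Lipschitz function $\psi$ on $\Omega$ such that $\psi P\in\HK$ for every polynomial $P$.
\item[(S$_\nu$)] Restriction to $\Omega$ maps the Sobolev space $H^{\nu+d/2}(\R^d)$ boundedly into $\HK$.
\end{itemize}
Condition (P) holds for every stationary kernel with a spectral density that is bounded below near the origin. To see this, take $\psi$ with a smooth, even, nonnegative Fourier transform supported in a small ball. The transform of $\psi P$ is then bounded and supported in the same ball. Condition (S$_\nu$) implies (P), and by scaling it gives
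\begin{equation}\label{eq:bump}
\|\chi((\cdot-z)/w)\|_K\le C_\chi w^{-\nu},\qquad \chi\in C_c^\infty(\R^d),\ z\in\R^d,\ 0<w\le1.
\end{equation}
The Mat\'ern kernel of smoothness $\nu$ satisfies (S$_\nu$), and its paths are in $C^\alpha$ for every $\alpha<\nu$ \cite{vv}.

The following standard fact lets us treat elements of $\HK$ as covariates with independent random coefficients.

\begin{lemma}\label{lem:split}
If $\phi_1,\dots,\phi_q\in\HK$ and $\sum_j\|\phi_j\|_K^2\le1$, then $f$ has the law of $F+\sum_j\xi_j\phi_j$, where $F$ is a continuous field and the $\xi_j$ are standard normal variables independent of each other and of $F$.
\end{lemma}
\begin{proof}
Let $(e_i)$ be an orthonormal basis of the span of the $\phi_j$ in $\HK$. The series expansion of a Gaussian field \cite{bog} gives $f=F_0+\sum_iZ_ie_i$, with $Z$ standard normal and independent of $F_0$. Write $\phi_j=\sum_iA_{ij}e_i$. Then $\|A\|\le1$, so $Z$ has the law of $A\xi+(I-AA^T)^{1/2}\xi'$ for independent standard normal vectors $\xi,\xi'$. Absorb the second term into $F_0$.
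\end{proof}

\subsection{Walls Between Nodal Domains}

Let $T$ be compact and convex, and let $f$ be continuous on $T$. The \emph{connection level} of $z,z'\in T$ is
\begin{equation}
\Gamma_T(f;z,z')=\sup_\gamma\min_{s\in\gamma}f(s),
\end{equation}
where $\gamma$ runs over the paths in $T$ from $z$ to $z'$. The two points lie in the same component of $T\cap\{f>t\}$ exactly when $\Gamma_T>t$. The level is continuous in $(f,z,z')$, and adding a constant to $f$ adds the same constant to it. Thresholds of this kind are standard in Gaussian percolation \cite{mrv}. When two points are not connected above a level, a single connected set is responsible.

\begin{lemma}\label{lem:wall}
Suppose that $f(z),f(z')>t\ge\Gamma_T(f;z,z')$, and let $U,U'$ be the components of $T\cap\{f>t\}$ containing $z,z'$. Then there is a compact connected set $W\subset T\cap\{f=t\}$ that meets every path in $T$ from $U$ to $U'$.
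\end{lemma}
\begin{proof}
Take closures and boundaries relative to $T$. Since $f=t$ on $\partial U$, the set $U'$ lies in a component $V$ of $T\setminus\overline U$. Put $W=\partial V\subset\partial U$. Every path from $U$ to $U'$ meets $W$. The closed set $T\setminus V$ is connected, since it consists of $\overline U$ and the other components of $T\setminus\overline U$, each of which has a boundary point in $\overline U$. A compact convex set is unicoherent, meaning that two closed connected sets which cover it have connected intersection \cite[\S57]{kur}. Hence $W=\overline V\cap(T\setminus V)$ is connected.
\end{proof}

We call $W$ a \emph{wall}. We say that $f\in C(\Omega)$ is \emph{tame} if
\begin{itemize}
\item[(T1)] for each $w>0$, only finitely many nodal domains have diameter greater than $w$;
\item[(T2)] $\Gamma_\Omega(\sigma f;z,z')\ne0$ for $\sigma=\pm1$ and all rational points $z,z'\in\Omega$.
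\end{itemize}
Taking $z=z'$ shows that a tame function has no rational zeros. Both conditions can be expressed through the connection levels of rational points, so the tame functions form a Borel set.

\begin{prop}\label{prop:rigid}
Let $d\ge2$. If $f$ and $f'$ are tame and have the same zero set, then $\operatorname{sign}f'=\operatorname{sign}f$ everywhere or $\operatorname{sign}f'=-\operatorname{sign}f$ everywhere.
\end{prop}
\begin{proof}
The two functions have the same nodal domains. Let $y,y'$ be interior rational points in different domains. It suffices to show that $f(y)f(y')$ and $f'(y)f'(y')$ have the same sign.

Call a nodal domain \emph{essential} if it meets every path from $y$ to $y'$. Choose $w>0$ so that $B(y,w)$ and $B(y',w)$ lie in the domains of $y$ and $y'$. Since $d\ge2$, there is a unit vector $e$ perpendicular to $y'-y$. Any other essential domain must meet both segments $[y,y']+we$ and $[y,y']-we$, so its diameter is at least $2w$. By (T1) there are finitely many essential domains $D_i$. Choose a rational point $z_i$ in each, with $y$ and $y'$ among these points.

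Suppose that $f$ has the same sign $\sigma$ on $D_i$ and $D_j$, where $i\neq j$. Then $\Gamma_\Omega(\sigma f;z_i,z_j)\le0$, and (T2) makes the inequality strict. Lemma \ref{lem:wall} gives a wall on which $\sigma f$ is a negative constant and which meets every path from $D_i$ to $D_j$. The wall is connected, so it lies in a third nodal domain. That domain is essential, because every path from $y$ to $y'$ meets both $D_i$ and $D_j$.

Choose such a wall for every pair on which $f$ has equal signs, and also for every pair on which $f'$ has equal signs. Let $E_i$ consist of $z_i$ and the chosen walls that lie in $D_i$. These are finitely many disjoint compact sets. Walk along $[y,y']$ and list the sets $E_i$ that are met, deleting consecutive repetitions. The list is finite. If $E_i$ and $E_j$ are consecutive, some path from $D_i$ to $D_j$ meets no chosen wall of a third domain. So $f$ has opposite signs on $D_i$ and $D_j$, and so does $f'$. Both products therefore have the sign $(-1)^{l-1}$, where $l$ is the length of the list.
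\end{proof}

\subsection{Long and Shallow Domains}

A random intercept is enough to ensure (T2), so the work lies in (T1). A H\"older function has only finitely many nodal domains above any given height, and we must exclude domains that are long but very low. Say that $f$ is \emph{$(z,w,\eta)$-shallow on $T$} if $f(z)>0$, the component of $T\cap\{f>0\}$ containing $z$ has a point at distance $w$ from $z$, and $f\le\eta$ on that component. The next lemma shows that this is rare under a polynomial perturbation, whatever the function being perturbed.

\begin{lemma}\label{lem:shallow}
Let $F$ be continuous on a compact convex set $T$, and let $z\in T$, $w,\eta>0$ and $M\ge1$. For $v\in[-M,M]^{n+1}$ put
\begin{equation}
f_v(s)=F(s)+\sum_{j=0}^nv_j\left(\frac{|s-z|}{w}\right)^{2j}.
\end{equation}
The set $A$ of those $v$ for which $f_v$ is $(z,w,\eta)$-shallow on $T$ has Lebesgue measure at most $(8M)^{n+1}\eta^{H_{n+1}}$, where $H_{n+1}=1+\frac12+\dots+\frac1{n+1}$.
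\end{lemma}
\begin{proof}
Suppose that $v,v'\in A$ agree in the coordinates below $j$ and that $b=v_j'-v_j>0$. Write $u=|s-z|^2/w^2$ and $u_0=b/(8M)\le1/4$. For $u\le u_0$,
\begin{equation}
f_{v'}(s)-f_v(s)\ge u^j\left(b-\frac{2Mu}{1-u}\right)\ge\frac b2u^j.
\end{equation}
There is a path in $\{f_v>0\}$ from $z$ to a point with $u=1$. Stop it when it first reaches $u=u_0$. The stopped path also lies in $\{f_{v'}>0\}$, and at its endpoint $f_{v'}>bu_0^j/2=4Mu_0^{j+1}$. Since $v'\in A$, this value is at most $\eta$. Hence
\begin{equation}
b=8Mu_0\le8M\eta^{1/(j+1)}.
\end{equation}
So once $v_0,\dots,v_{j-1}$ are fixed, membership of $A$ confines $v_j$ to an interval of this length, regardless of the later coordinates.

The set $A$ is Borel, as reaching distance $w$ is an open condition on $v$ and the bound by $\eta$ is a closed one. For a compact subset of $A$, apply Fubini's theorem in turn to its projections on the first $1,2,\dots,n+1$ coordinates. Its measure is at most $\prod_{j=0}^n8M\eta^{1/(j+1)}$, and inner regularity gives the same bound for $A$.
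\end{proof}

Because the harmonic series diverges, the exponent can be made large enough to pay for a union bound over $z$. This gives the first main result. Its first part is a prevalence statement in the sense of \cite{hsy}.

\begin{theorem}\label{thm:tame}
Let $d\ge2$ and $0<\alpha\le1$.
\begin{itemize}
\item[(i)] If $H_{n+1}>d/\alpha$ and $F\in C^\alpha$, then $F+P$ is tame for Lebesgue almost every polynomial $P$ of degree at most $2n$.
\item[(ii)] Under (H$_\alpha$) and (P), the field $f=X\beta+g$ is almost surely tame. Thus, on a set of paths of probability one, the zero set of $f$ determines $\operatorname{sign}f$, and the intensity determines $f$, up to one global sign.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Given the other coefficients of $P$, only countably many constant terms violate (T2). For (T1), fix $w>0$ and a bounded set $\mathcal P$ of polynomials, and let $L$ be a common H\"older constant of the functions $F+P$, $P\in\mathcal P$.

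Complete the functions $(|s|/w)^{2j}$, $0\le j\le n$, to a basis of the polynomials of degree at most $2n$, and translate this basis by $z\in\Omega$. Translation has determinant one, and the coordinates of $\mathcal P$ in the translated basis are bounded uniformly in $z$. By Lemma \ref{lem:shallow} and Fubini's theorem, the $P\in\mathcal P$ for which $F+P$ is $(z,w,\eta)$-shallow on $\Omega$ have measure at most $C\eta^{H_{n+1}}$.

For each $\eta=2^{-l}$, fix a net of $O(\eta^{-d/\alpha})$ points that comes within $(\eta/2L)^{1/\alpha}$ of every point of $\Omega$. A positive nodal domain with maximum above $\eta/2$ contains a point $z$ of this net. If its maximum is at most $\eta$ and its diameter exceeds $2w$, then $F+P$ is $(z,w,\eta)$-shallow. The $P\in\mathcal P$ admitting such a domain therefore have measure at most $C\eta^{H_{n+1}-d/\alpha}$, which is summable over $l$.

By the Borel--Cantelli lemma, for almost every $P\in\mathcal P$ the positive domains of diameter greater than $2w$ have maxima bounded away from zero. They all meet a single finite net, so there are finitely many. Negative domains are treated in the same way. Countably many choices of $w$ and $\mathcal P$ now give (T1).

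(ii) Take $n$ as in (i), and a basis $(P_j)$ of the polynomials of degree at most $2n$, scaled so that $\sum_j\|\psi P_j\|_K^2\le1$. By Lemma \ref{lem:split}, $f/\psi$ has the law of $F/\psi+\sum_j\xi_jP_j$, where $F/\psi$ is almost surely in $C^\alpha$. Part (i), applied conditionally on $F$, shows that $f/\psi$ is tame. Multiplication by $\psi$ preserves the nodal domains and the signs of the connection levels, so $f$ is tame. The last claim is Proposition \ref{prop:rigid}.
\end{proof}

Part (i) does not involve Gaussian fields. If $X$ includes a polynomial trend of high enough degree and $\beta$ is drawn from a density independently of $g$, it applies to any H\"older random effect and covariates. The theorem is also local, which lets us pass to other connected regions and strengthen the result of \cite{dm}.

\begin{corollary}
For the Brownian sheet on $[0,\infty)^d$, $d\ge2$, the zero set and the sign of one excursion almost surely determine the signs of all excursions.
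\end{corollary}
\begin{proof}
The sheet is locally H\"older and vanishes on the boundary of the orthant, and its RKHS contains $C_c^\infty((0,\infty)^d)$. So it is almost surely tame on every closed cube in $(0,\infty)^d$ with rational vertices. For two such paths with the same zero set, Proposition \ref{prop:rigid} gives one relative sign on each cube. Cubes with overlapping interiors share a point outside the zero set, so they have the same relative sign. The claim follows because the open orthant is connected.
\end{proof}

\section{Estimation from the Point Pattern}

A finite point pattern gives only an approximation to $|f|$, and a small error can join two nodal domains or split one. In this section we estimate $|f|$, turn the proof of Proposition \ref{prop:rigid} into a procedure that tolerates error, and find its rate.

\subsection{The Modulus}

By a \emph{step function} we mean one that is constant on the cells, or pixels, of a regular grid on $\Omega$. The function $|f|$ is in general no better than Lipschitz, even when $f$ is smooth. We therefore fit absolute values of polynomials.

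\begin{lemma}\label{lem:mod}
Assume (H$_\alpha$), and put $\eps_c=c^{-\alpha/(2\alpha+d)}\log c$. There is a step function $a$, computable from $N$ in polynomial time, such that $\Prob(\|a-|f|\|_\infty\le\eps_c)\to1$ as $c\to\infty$.
\end{lemma}
\begin{proof}
Condition on $f$, and allow constants to depend on $\|f\|_{C^\alpha}$. Put $q=\lceil\alpha\rceil-1$. Divide $\Omega$ into cubes of side $h\asymp c^{-1/(2\alpha+d)}$, and each cube into $(2q+1)^d$ equal subcubes $Q_j$. Let $[u]_j$ be the root mean square of a function $u$ on $Q_j$, and let $Y_j=(2N(Q_j)/(c|Q_j|))^{1/2}$. A Poisson variable $Z$ with mean $\mu$ satisfies $\Prob(|\sqrt Z-\sqrt\mu|>t)\le2e^{-t^2}$ by Chernoff's bound. So, with probability tending to one, all subcubes satisfy
\begin{equation}
|Y_j-[f]_j|\le C\eps',\qquad\eps'=h^\alpha\sqrt{\log c}.
\end{equation}
On each cube, let $\hat P$ minimize $\max_j|Y_j-[\hat P]_j|$ among the polynomials of degree at most $q$ whose coefficients, after the cube is rescaled to unit size, lie in $h^\alpha\mathbb Z\cap[-c,c]$. Comparison with a rounding of the Taylor polynomial $P$ of $f$ gives $\max_j|[\hat P]_j-[P]_j|\le C\eps'$.

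Put $P_\pm=\hat P\pm P$. Then $[\hat P]_j^2-[P]_j^2$ is the mean of $P_+P_-$ on $Q_j$. A polynomial of degree at most $2q$ with mean zero on every $Q_j$ vanishes. In one variable it would have $2q+1$ roots, and the general case follows by tensor products. A product of nonzero polynomials is nonzero, so compactness and scaling give, in the supremum norm on the cube,
\begin{equation}
\|P_+\|\,\|P_-\|\le C\max_j\left|[\hat P]_j^2-[P]_j^2\right|\le C\eps'(\|P_+\|+\|P_-\|).
\end{equation}
Hence $\||\hat P|-|P|\|\le\min(\|P_+\|,\|P_-\|)\le C\eps'$. On pixels of side $1/\lceil c\rceil$, let $a$ take the value of $|\hat P|$ at the center. The oscillation of $f$ on a pixel is $O(h^\alpha)$, so $\|a-|f|\|_\infty\le C\eps'=o(\eps_c)$.
\end{proof}

\subsection{A Voting Procedure for the Signs}

Assume (H$_\alpha$) and (S$_\nu$) with $\alpha\le\min(\nu,2)$, and fix
\begin{equation}\label{eq:kappa}
0<\kappa<\kappa_0=\frac{\alpha}{\nu+(2d+1)(\nu/\alpha-\alpha/\nu)}.
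\end{equation}
Note that $\kappa_0\le1$, and that $\kappa_0\to1$ as $\alpha\uparrow\nu$. Given a small $\eps>0$, define $r,\delta,R$ by
\begin{equation}\label{eq:scales}
\delta=r^{\nu+\theta},\qquad R=r^{(\alpha-2\theta)/\nu},\qquad\eps=\delta\left(\delta^{1/\alpha}/R\right)^{2d+1}.
\end{equation}
Here $\eps$ is a power of $r$ whose exponent tends to $\alpha/\kappa_0$ as $\theta\to0$. We fix $\theta\in(0,\alpha/2)$ so small that $r^\alpha=o(\eps^\kappa)$, and then an integer $m>2d/\theta$. As $\eps\to0$ we have $\delta^{1/\alpha}\ll r\ll R\ll1$ and $\eps\ll\delta\ll r^\alpha$. We assume throughout that $\delta\ge10\eps$.

The input is a step function $a$ with $\|a-|f|\|_\infty\le\eps$. Let $S$ be the union of the closed pixels on which $a>\eps$. Then
\begin{equation}\label{eq:S}
\{|f|>2\eps\}\subset S\subset\{f\ne0\},
\end{equation}
so $f$ has one sign on each connected subset of $S$. The procedure has four steps.
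\begin{enumerate}
\item An \emph{anchor} is a ball $B(y,r)\subset\Omega$, with $y\in r\mathbb Z^d$, on which $a\ge\delta$. Two anchors are \emph{neighbors} if their centers are within distance $R$.
\item For neighbors with centers $y,y'$, fix a unit vector $e\perp y'-y$ and put $w=r/(5m)$. The closed $w$-neighborhoods of the segments $[y,y']+4iwe$, $|i|\le m$, form a \emph{bundle} of $2m+1$ convex \emph{tubes}. They are at distance at least $2w$ from each other, and the two end balls of each lie in the two anchors.
\item In a tube $T$, \emph{mark} each component of $S\cap T$ that contains a point where $a\ge\delta$ and meets every path in $T$ between the ends of the axis. Walk along the axis and list the marked components met, deleting consecutive repetitions. If the list has length $l$, the tube \emph{votes} $(-1)^{l-1}$.
\item Take the majority vote of each bundle as the relative sign of its two anchors, and propagate these signs along a spanning tree of the neighbor graph. On each component of $S$ containing an anchor, let $\hat f$ be $a$ times the sign of one such anchor. Elsewhere put $\hat f=0$. If the graph is empty or disconnected, return zero.
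\end{enumerate}
The faces of the pixels cut each tube into convex pieces, so all these connectivity questions are graph searches. For fixed $d$ and $m$, the number of operations is polynomial in $1/\eps$ and the number of pixels. The procedure uses neither the covariates nor the kernel, apart from the indices $\alpha$ and $\nu$.

The next lemma gives quantitative versions of (T2) and (T1) under which a vote is correct.

\begin{lemma}\label{lem:vote}
Let $T$ be a tube with axis $[y,y']$. Suppose that, for $\sigma=\pm1$,
\begin{itemize}
\item[(a)] $\Gamma_T(\sigma f;z,z')\notin[-3\eps,2\eps]$ whenever $z,z'\in T$ and $\sigma f(z),\sigma f(z')\ge\delta-\eps$;
\item[(b)] if a component of $T\cap\{\sigma f>2\eps\}$ contains two points at distance at least $2w$ and a point where $\sigma f\ge3\eps$, then it contains a point where $\sigma f>2\delta$.
\end{itemize}
Then the vote of $T$ is the sign of $f(y)f(y')$.
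\end{lemma}
\begin{proof}
The components of $S\cap T$ are compact and finite in number. The list is therefore finite, and it begins and ends with the components of $y$ and $y'$. We show that consecutive entries $U,U'$ have opposite signs.

Suppose instead that $f$ is, say, positive on both. Choose $z\in U$ and $z'\in U'$ where $a\ge\delta$. By Eq.~\eqref{eq:S} we have $\Gamma_T(f;z,z')\le2\eps$, so (a) gives $\Gamma_T(f;z,z')<-3\eps$. Lemma \ref{lem:wall} provides a wall $W\subset\{f=-3\eps\}$ that meets every path in $T$ from $U$ to $U'$, and hence every path in $T$ from $y$ to $y'$. It lies in a third component $V$ of $S\cap T$.

On the end balls of $T$ we have $|f|\ge\delta-\eps>3\eps$, so $W$ avoids them. It must then meet both segments $[y,y']\pm we$. By (b) with $\sigma=-1$, the component $V$ contains a point where $|f|>2\delta$. So $V$ is marked, and the axis meets it between $U$ and $U'$. This is a contradiction.
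\end{proof}

\subsection{Limiting Behavior of the Error}

We cannot expect (a) to hold in every tube, since a rough field may have many connection levels close to zero. However, the tubes of a bundle can be raised or lowered independently, which makes it very unlikely that a majority fail together. The idea of gluing local signs through redundant comparisons is familiar from phase retrieval and group synchronization \cite{abfm,abbe}.

\begin{prop}\label{prop:stable}
Let $d\ge2$, assume (H$_\alpha$) and (S$_\nu$) with $\alpha\le\min(\nu,2)$, and let $\kappa$ satisfy Eq.~\eqref{eq:kappa}. With probability tending to one as $\eps\to0$, the field $f$ has the following property. For every step function $a$ with $\|a-|f|\|_\infty\le\eps$, there is $\sigma=\pm1$ such that
\begin{equation}
|\hat f(s)-\sigma f(s)|\le\eps^\kappa\qquad\text{whenever }\operatorname{dist}(s,\partial\Omega)\ge\eps^{\kappa/\alpha}.
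\end{equation}
If $\alpha=2$, the error bound $\eps^\kappa$ can be replaced by $2\eps$.
\end{prop}
\begin{proof}
It suffices to fix $L$ and show that failure has vanishing probability on the event $G=\{\|f\|_{C^\alpha}\le L\}$. Constants $C$ and $b>0$ may depend on $L$, on the kernel and on the fixed parameters, but not on $\eps$. We form bundles for all pairs of lattice points that could be centers of neighbors. This is a deterministic family of $O(r^{-2d})$ bundles.

\emph{Step 1: condition (b) holds in every tube.} Fix in each tube a net so fine that, on $G$, $f$ varies by less than $\eps$ along the segment from any point to the nearest net point. The total number of net points is bounded by a power of $1/r$. If (b) fails on $G$, the offending component contains a net point $z$, and $\sigma f-2\eps$ is $(z,w,2\delta)$-shallow on the convex set $T\cap B(z,w)$.

Let $\chi\in C_c^\infty$ equal one on the unit ball. By Eq.~\eqref{eq:bump}, Lemma \ref{lem:split} applies to
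\begin{equation}
\phi_j(s)=bw^\nu\chi\left(\frac{s-z}{w}\right)\left(\frac{|s-z|}w\right)^{2j},\qquad0\le j\le n.
\end{equation}
Condition on $F$, divide by $bw^\nu$, and use Lemma \ref{lem:shallow} with $\eta=2\delta/(bw^\nu)\le Cr^\theta$ and $M=\log(1/r)$. The probability of being shallow is at most
\begin{equation}
2(n+1)e^{-M^2/2}+(8M)^{n+1}(Cr^\theta)^{H_{n+1}}.
\end{equation}
For a large enough fixed $n$, the sum over all tubes, net points and signs tends to zero.

\emph{Step 2: condition (a) holds in a majority of each bundle.} Cut each tube by a grid into $J\le C(R/\delta^{1/\alpha})^d$ compact convex cells, so small that on $G$ the field is within $\delta/4$ of an affine function on each. This uses $\alpha\le2$. Let $z_Q^\sigma$ be the lexicographically first maximizer of $\sigma f$ on the cell $Q$. Call the tube $T$ \emph{bad} if
\begin{equation}
\Gamma_T(\sigma f;z_Q^\sigma,z_{Q'}^\sigma)\in[-3\eps,2\eps]\qquad\text{for some }\sigma,Q,Q'.
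\end{equation}
On $G$, if $z\in Q$ and $\sigma f(z)\ge\delta-\eps$, then $\sigma f\ge\delta/2-\eps>2\eps$ along $[z,z_Q^\sigma]$. Replacing $z$ by $z_Q^\sigma$ therefore does not alter a connection level that is at most $2\eps$. So, on $G$, condition (a) holds in every tube that is not bad.

Adding a constant $t$ to $f$ on $T$ leaves the maximizers in place and moves each level by $\sigma t$. The values of $t$ that make $T$ bad thus have measure at most $10J^2\eps$.

For each tube $T_i$ of a bundle, take a smooth lattice partition of unity with supports of diameter $w$, and let $\psi_i$ be the sum of the $O(R/r)$ terms whose supports meet $T_i$. Then $\psi_i=1$ on $T_i$ and $\psi_i=0$ on the other tubes, and $\|\psi_i\|_K\le CRr^{-\nu-1}$ by Eq.~\eqref{eq:bump}. Apply Lemma \ref{lem:split} to the functions $br^{\nu+1}R^{-1}\psi_i$. Given $F$, the tubes of the bundle are bad independently. By Eq.~\eqref{eq:scales} and $\delta^{1/\alpha}\le r$, each is bad with probability at most
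\begin{equation}
CJ^2\eps Rr^{-\nu-1}\le C\left(R/\delta^{1/\alpha}\right)^{2d+1}\eps r^{-\nu}=Cr^\theta.
\end{equation}
The probability that some bundle has more than $m$ bad tubes is therefore $O(r^{\theta(m+1)-2d})=o(1)$.

\emph{Step 3: there are enough anchors.} Put $\rho=3(1+\sqrt d)r$, so that every ball of radius $\rho/3$ contains a ball of radius $r$ centered in $r\mathbb Z^d$. Suppose that $G$ holds, that $B(s,\rho)\subset\Omega$, and that $\sigma f(s)\ge C_1r^\alpha$ for a large constant $C_1$. On $B(s,\rho)$ the function $\sigma f$ is within $Cr^\alpha$ of an affine function $A$. On a half ball where $A\ge A(s)$ we get $\sigma f\ge(C_1-2C)r^\alpha\ge\delta+\eps$. Hence $s$ is joined within $S$ to an anchor contained in $B(s,\rho)$.

Now divide $\Omega$ into equal cubes of diameter between $R/4$ and $R/2$. In the middle half of each cube choose $q$ points at mutual distances of order $R$. Lemma \ref{lem:split} applies to disjoint bumps of height $bR^\nu$ at these points. The probability that $|f|<r^{\alpha-\theta}$ at all $q$ points is thus at most $(Cr^{\alpha-\theta}R^{-\nu})^q=(Cr^\theta)^q$. Take $q>d/\theta$, and recall that $\rho\ll R$. Outside an event of vanishing probability, every cube then contains an anchor on $G$, and the neighbor graph is connected.

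\emph{Step 4: the error.} On the events above, Lemma \ref{lem:vote} shows that every majority vote is correct, for every admissible $a$. All anchors receive their true signs up to a common factor $\sigma$. On components of $S$ that contain an anchor, $|\hat f-\sigma f|\le\eps$. At any other point at distance at least $\rho$ from $\partial\Omega$, we have $\hat f=0$ and $|f|<C_1r^\alpha$ by Step 3. Since $r^\alpha=o(\eps^\kappa)$, the first claim follows.

\emph{Step 5: the case $\alpha=2$.} By Lemma \ref{lem:split}, $f$ has the law of $F(s)+b(\xi_0+\xi\cdot s)$ with $F\in C^2$. This function and its gradient vanish together at $s$ only if $b(\xi_0,\xi)=(s\cdot\nabla F(s)-F(s),-\nabla F(s))$. A Lipschitz image of $\Omega$ is a null set in $\R^{d+1}$, so almost surely this happens nowhere. We may therefore add to $G$ the requirement $|f|+|\nabla f|\ge2/L$ on $\Omega$.

Let $B(s,\rho)\subset\Omega$ and $2\eps<f(s)<C_1r^2$; negative values are symmetric. For small $r$ we have $|\nabla f(s)|\ge1/L$. Let $e$ be the unit vector along this gradient. Every point $s'$ in the convex hull of $s$ and $B'=B(s+2\rho e/3,\rho/3)$ satisfies $(s'-s)\cdot e\ge|s'-s|/2$, and hence $f(s')\ge f(s)+|s'-s|/(4L)$ for small $r$. So the hull lies in $S$, and $f\ge\rho/(12L)\ge\delta+\eps$ on $B'$. Again $s$ is joined to an anchor. The points considered in Step 4 that are not so joined therefore have $|f|\le2\eps$.
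\end{proof}

We now combine the two stages. Let $\Omega_c$ be the set of points of $\Omega$ at distance at least $1/\log c$ from its boundary, and measure error by
\begin{equation}
\Delta_c(\hat f,f)=\min_{\sigma=\pm1}\ \sup_{s\in\Omega_c}|\hat f(s)-\sigma f(s)|.
\end{equation}

\begin{theorem}\label{thm:rate}
Let $d\ge2$, assume (S$_\nu$), and let $c\to\infty$.
\begin{itemize}
\item[(i)] If (H$_\alpha$) holds for some $\alpha>0$, there are $\zeta_0>0$ and a polynomial-time estimator, both depending only on $d,\alpha,\nu$, such that $\Prob(\Delta_c(\hat f,f)\le c^{-\zeta_0})\to1$.
\item[(ii)] If (H$_\alpha$) holds for every $\alpha<\nu$, then for each $\zeta>0$ there is a polynomial-time estimator, depending only on $d,\nu,\zeta$, such that
\begin{equation}
\Prob\left(\Delta_c(\hat f,f)\le c^{-\nu/(2\nu+d)+\zeta}\right)\to1.
\end{equation}
\item[(iii)] No estimator satisfies $\Delta_c(\hat f,f)=o_{\Prob}(c^{-\nu/(2\nu+d)})$, even if it is given $\beta$, the kernel, and the sign of $f$ at every event.
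\end{itemize}
\end{theorem}
\begin{proof}
For (i), replace $\alpha$ by $\min(\alpha,\nu,2)$ and apply Proposition \ref{prop:stable} to the step function of Lemma \ref{lem:mod}, with $\eps=\eps_c$. For (ii) with $\nu\le2$, do the same with $\alpha$ close to $\nu$ and $\kappa$ close to one. For $\nu>2$, use Lemma \ref{lem:mod} with $\alpha$ close to $\nu$ and Proposition \ref{prop:stable} with $\alpha=2$.

For (iii), let $s_0$ be the center of $\Omega$, let $h=c^{-1/(2\nu+d)}$, and put $u=th^\nu\chi((\cdot-s_0)/h)$, where $\chi\in C_c^\infty$ and $\chi(0)=1$. Then $\|u\|_K\le Ct$ and $c\|u\|_2^2\le Ct^2$. The signed data $N^\pm$ are two Poisson processes with intensities $c(f^+)^2/2$ and $c(f^-)^2/2$. Replacing $f$ by $f+u$ changes their conditional law by at most $c\|u\|_2^2/2$ in squared Hellinger distance. It changes the law of the field by at most $\|u\|_K$ in total variation, by the Cameron--Martin formula.

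For a small fixed $t$, the laws of $(f,N^\pm)$ and $(f+u,N^\pm)$, with $N^\pm$ generated by $f$ in both, are thus within $1/2$ in total variation. An estimator with $|\hat f(s_0)|-|f(s_0)|=o_{\Prob}(h^\nu)$ would then also be within $o(h^\nu)$ of $|f(s_0)+th^\nu|$ in modulus, with probability at least $1/2-o(1)$. But $f(s_0)$ is nondegenerate, so these two targets differ by $th^\nu$ with probability tending to one.
\end{proof}

This is the second main result. Part (ii) applies to every Mat\'ern kernel when the covariates are as smooth as the field. Such covariates need not lie in $\HK$, since membership requires $d/2$ more derivatives. The theorem also shows what becomes of the spurious modes.

\begin{corollary}
In the setting of Theorem \ref{thm:rate}(ii), let $\beta$ be drawn from any proper prior, independently of $g$. For every $\zeta>0$, the posterior probability of $\{f':\Delta_c(f',f)>c^{-\nu/(2\nu+d)+\zeta}\}$ tends to zero in probability under the joint law of $(\beta,g,N)$.
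\end{corollary}
\begin{proof}
Take the estimator of Theorem \ref{thm:rate}(ii) for $\zeta/2$. By dominated convergence, its guarantee holds under the joint law. If $f'$ is a posterior draw, then $(f',N)$ has the law of $(f,N)$, so the guarantee holds for $f'$ too. The triangle inequality for $\Delta_c$ and Markov's inequality finish the proof.
\end{proof}

\section{Identifying the Fixed Effects}

When a Gaussian field is observed directly on a bounded region, a regression coefficient can be learned exactly when its covariate lies outside $\HK$; see \cite{bw} for the consequences in spatial regression. Theorem \ref{thm:tame} carries this criterion, and every other criterion for equivalence of Gaussian measures, over to the intensity.

\begin{corollary}\label{cor:dich}
Let $d\ge2$, and let $f$ and $f'$ follow two models, possibly with different kernels and covariates, each satisfying (P) and (H$_\alpha$) for some $\alpha>0$. The laws of $f^2$ and $f'^2$ are equivalent if the law of $f$ is equivalent to that of $f'$ or of $-f'$. Otherwise they are mutually singular. In particular, for a common kernel and covariates, $\beta$ and $\beta'$ give singular laws of the intensity exactly when neither $X(\beta-\beta')$ nor $X(\beta+\beta')$ lies in $\HK$.
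\end{corollary}
\begin{proof}
Equivalence is preserved by squaring. In the other case, the Feldman--H\'ajek dichotomy \cite{bog} makes the laws of $\pm f$ singular to those of $\pm f'$. So there is a Borel set $A=-A$ of full measure for $f$ and of measure zero for $f'$. By Proposition \ref{prop:rigid}, the squares of tame functions in $A$ and the squares of tame functions outside $A$ form disjoint sets. These sets are analytic, hence universally measurable, and by Theorem \ref{thm:tame} they carry the two laws. The last claim follows from the Cameron--Martin theorem.
\end{proof}

Let $V=\{v\in\R^p:Xv\in\HK\}$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Moving $\beta$ along $V$ gives an equivalent law for $f$, so $\pm\Pi\beta$ is the most that could be estimated consistently. The signed estimator achieves this.

\begin{prop}
In the setting of Theorem \ref{thm:rate}(i), let $\sigma_c$ be a sign attaining $\Delta_c(\hat f,f)$. There is an estimator $\hat\beta$, which may use the kernel and the covariates, such that $\sigma_c\hat\beta\to\Pi\beta$ in probability for every $\beta$.
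\end{prop}
\begin{proof}
Let $\mathcal G$ be the closed linear span of the variables $g(s)$ in $L^2(\Prob)$. As $\Lambda$ runs over finite linear combinations of evaluations at interior points, the pairs $(\Lambda g,\Lambda X)$ form a subspace of $\mathcal G\times\R^p$. If $(Z,v)$ is orthogonal to it, then $X(s)v=-\mathbb E[Zg(s)]$ for all $s$, so $v\in V$. Hence $(0,v')$ lies in the closure of the subspace whenever $v'\perp V$.

Applying this to the rows of $\Pi$ gives vector-valued combinations $\Lambda_l$ with $\Lambda_lX\to\Pi$ and $\Lambda_lg\to0$ in mean square. Let $l=l(c)$ grow so slowly that $\Lambda_l$ uses only points of $\Omega_c$ and the absolute values of its coefficients sum to at most $\log c$. Put $\hat\beta=\Lambda_l\hat f$. With probability tending to one, $|\sigma_c\hat\beta-\Lambda_lf|\le c^{-\zeta_0}\log c$. Finally, $\Lambda_lf\to\Pi\beta$ in probability.
\end{proof}

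The same sign appears in $\hat f$ and $\hat\beta$, so it cancels in their product. If the $j$th coordinate vector is orthogonal to $V$, then $\hat\beta_j\hat f(s)\to\beta_jf(s)$ at each interior point. The local effect of that covariate on the intensity is then estimated with no ambiguity. The dimension assumption is needed for these conclusions, as the last proposition shows. Its first part uses the known link between Gaussian signs and the Ising model; see \cite{lw}.

\begin{prop}\label{prop:line}
Let $d=1$ and let $k$ be a Mat\'ern kernel.
\begin{itemize}
\item[(i)] If $0<\nu\le1/2$ and $\beta=0$, then for $y\ne y'$ we have $\Prob(f(y)f(y')>0\mid f^2)\ge1/2$ almost surely. Since $\Prob(f(y)f(y')<0)>0$, the intensity does not determine $\pm f$.
\item[(ii)] If $\nu=1/2$ and the continuous covariates $x_1,x_2$ vanish on $[1/3,1]$ and on $[0,2/3]$ respectively, then $(\beta_1,\beta_2)$ and $(\beta_1,-\beta_2)$ never give singular laws of the intensity.
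\end{itemize}
\end{prop}
\begin{proof}
(i) Up to a constant, the squared RKHS norm on $\R$ is $\int(b^2+\omega^2)^q|\hat u(\omega)|^2d\omega$, where $b>0$ and $q=\nu+1/2\le1$. For $q=1$, replacing $u$ by $|u|$ leaves it unchanged. For $q<1$ it is a positive multiple of
\begin{equation}
\int_0^\infty\left(\|u\|_2^2-e^{-b^2t}\langle u,p_t*u\rangle\right)t^{-1-q}\,dt,
\end{equation}
where $p_t\ge0$ is the heat kernel, so the replacement does not increase it.

Let $\Sigma$ be the covariance matrix at finitely many distinct points $s_i$, including $y$ and $y'$. Since $v^T\Sigma^{-1}v$ is the least squared norm of an interpolant of $v$, it does not increase when $v$ is replaced by $|v|$. Taking $v=e_i-e_j$ gives $(\Sigma^{-1})_{ij}\le0$ for $i\ne j$. Given the values $|f(s_i)|$, the signs therefore have a law proportional to $\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j)$ with all $J_{ij}\ge0$. Expanding the exponential shows that every product $\sigma_i\sigma_j$ has nonnegative mean, which is Griffiths' inequality. Let the points increase to a dense set and apply martingale convergence.

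(ii) Here $g$ is an Ornstein--Uhlenbeck process, which has a zero in $[1/3,2/3]$ with positive probability. On that event, reverse the sign of $g$ after the first such zero. By the strong Markov property this preserves the law of $g$. It couples the two models so that their intensities agree on an event of positive probability.
\end{proof}

When $d\ge2$, by contrast, Corollary \ref{cor:dich} separates these two parameter values whenever $x_1,x_2$ are H\"older, lie outside $\HK$, and have nonzero coefficients.

\section{Discussion}

We have shown that in two or more dimensions, for H\"older fields whose kernel satisfies (P), squaring loses only one global sign. For Mat\'ern fields with covariates at least as smooth, the signed field can be estimated away from the boundary with an exponent arbitrarily close to the optimal one, and the posterior of the correctly specified model concentrates around $\pm f$ at that rate. Under these assumptions the nodal line problem is asymptotically a problem of computation, and the voting procedure solves it in polynomial time. On the line, with $\nu\le1/2$, the ambiguity is real and no amount of data removes it.

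The procedure was designed for the proof, and its constants are large. A practical version could be combined with the estimator of \cite{leduc}, whose penalized likelihood is strictly concave once the signs at the events are fixed. We have not shown that the global maximizer of that likelihood selects the correct signs, and our result for $\hat\beta$ gives consistency only.

Several other questions remain. When the covariates are rougher than the field, Theorem \ref{thm:rate} gives a polynomial rate that we do not claim to be optimal. The degree of the trend in Theorem \ref{thm:tame} grows exponentially in $d/\alpha$, and a much smaller degree may suffice. Finally, a centered Mat\'ern process on the line has only simple zeros when $\nu>1$, so its signs are determined, while Proposition \ref{prop:line} covers $\nu\le1/2$. We do not know where in the remaining range sign recovery becomes possible.

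\end{document}
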